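\documentclass[acmsmall,nonacm]{acmart}
\setcopyright{none}
\usepackage{mathtools}
\numberwithin{equation}{section}
\newcommand{\Lip}{\operatorname{Lip}}

\title[The Critical Slope from Two Types]{The Critical Slope from Two Types: \\ A Short Proof for Scored Reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An agent reports the probability of a binary event, is scored for accuracy, and also values the approval its report may win. Lov\'en and Tarkoma showed that, when approval is not worth too much, Lipschitz approval rules reach the first best, or come arbitrarily close to it, exactly when they may climb at a critical slope. We give a short, elementary proof. Sufficiency follows because higher types send higher reports. Necessity follows from two types, one on each side of the break-even probability, whose incentives squeeze the upper type's report toward the reserve. No compactness of the space of rules, maximum theorem or semicontinuity of welfare is needed. The proof covers every strictly convex, differentiable generator, every feasible prize and every positive continuous type density. Under the additional smoothness and convexity hypotheses of their cubic law for the loss just below the critical slope, the same inequalities reprove that law and determine its leading constant, which they left open.
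\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An overseer who grants permission on the strength of a stated confidence invites the agent to overstate it. A proper scoring rule puts a price on the overstatement, and that price lets the overseer sort agents anyway: it asks for a report so high that only those worth approving will pay for it. If the probability of approval may rise only gradually with the report, the sorting can fail, because an agent may settle for a cheaper report and partial approval.

Lov\'en and Tarkoma~\cite{LT} found the exact rate of climb at which the failure begins. Their critical slope theorem \cite[Theorem~4.8]{LT} answers the question around which their paper is built. Its hardest assertion is that, below the critical slope, the welfare loss is bounded away from zero over all admissible rules. We show that this assertion needs no study of the space of rules. It can be read off two types.

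\subsection{The Primitive}

An agent of type $p\in[0,1]$ sends a report $r\in[0,1]$ and is approved with probability $q(r)$. In units of the approval prize, the report costs it $c(p,r)$ of expected score. The principal would like to approve the types above a break-even probability $t$ and no others. The \emph{reserve} $r_0>t$ is the report that costs type $t$ the whole prize. The \emph{critical slope} $\Lambda_c$ is the supremum of the slopes of the chords of $c(t,\cdot)$ that start in $[t,r_0)$ and end at $r_0$.

\subsection{Contributions}

\paragraph{One squeeze gives every necessity claim.}
Suppose the generator of the score is differentiable and the reserve exists. A rule with small loss almost rejects some type just below $t$ and almost approves some type just above it. The upper type cannot report much more than $r_0$, since that would cost more than the prize. It cannot report much less, since the lower type would copy it. The rule must therefore climb every chord to the reserve. For a single first-best rule this gives the chord bound, and for rules with vanishing loss it gives the welfare gap (Theorem~\ref{thm:main}).

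\paragraph{Attainment is checked at one type.}
If the marginal type finds both $t$ and $r_0$ optimal, then lower types report at most $t$ and higher types report at least $r_0$. This settles the step rule, the ramp and the truncated line together. Non-affinity of the optimum and, for a twice differentiable generator with positive curvature and an interior reserve, the failure of $C^1$ rules are short consequences (Corollary~\ref{cor:design}).

\paragraph{The cubic law has an exact constant.}
Under further smoothness and convexity hypotheses, \cite[Proposition~4.11]{LT} bounds the loss just below $\Lambda_c$ between two multiples of the cubed shortfall. Under the same hypotheses we prove that the upper multiple is the true one (Proposition~\ref{prop:cubic}). The proof of Theorem~\ref{thm:main} does not use this result.

\subsection{Related Work}

\paragraph{The original proof.}
The model, the critical slope, the rules used below, and the substance of Theorem~\ref{thm:main} and Corollary~\ref{cor:design} are due to~\cite{LT}, whose proof is the only earlier one we know. It obtains attainment from an envelope lemma that treats three regimes of types over three ranges of reports (Lemma~4.4 there). It obtains the chord bound from a structure lemma for exactly first-best rules (Lemma~4.6). For the welfare gap it introduces a second welfare functional with optimistic tie-breaking, and shows that this functional has a maximizer by the Arzel\`a--Ascoli theorem, Berge's maximum theorem and the reverse Fatou lemma.

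We keep the idea of their structure lemma, which is to let types approach $t$. Our change is to allow errors and to let the rule vary along the way, which removes the maximizer argument altogether. Ordered reports replace the envelope lemma. Their first-order-condition impossibility in $\mathbb R^d$ and their marketplace instance are separate results that we do not revisit.

\paragraph{Monotone choice.}
That strictly increasing differences order all optimal choices is classical~\cite{Topkis,MS}. So is the proof by adding two incentive constraints~\cite{Myerson}, which \cite{LT} use for their benchmark with transfers. We apply it to the approval game itself and include the argument.

\paragraph{Scored experts and costly falsification.}
The expert who receives a proper score and also cares about the decision comes from Boutilier~\cite{Boutilier}. Raising a standard to absorb manipulation is familiar from strategic classification~\cite{Hardt,Milli} and from test design~\cite{PRS22}. In particular, Perez-Richet and Skreta \cite[Section~5]{PRS24} obtain the first best from the highest score to which the marginal type would falsify. For the Brier score, the step rule and non-affinity also appear in~\cite{Trilemma}.

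\section{Model}\label{sec:model}

\subsection{The Oversight Game}

We use the game of \cite[Section~4.1]{LT}, writing $t$ for their $p_{\min}\in(0,1)$. The score has generator $G$ and weight $\beta>0$, and approval is worth $\gamma>0$. Type $p$ maximizes $q(r)-c(p,r)$ over $r\in[0,1]$, where
\begin{equation}\label{eq:cost}
c(p,r)\coloneqq\frac{\beta}{\gamma}\bigl[G(p)-G(r)-G'(r)(p-r)\bigr].
\end{equation}
At $r\in\{0,1\}$ the cost is defined by its limit in $r$, which may be $+\infty$.

A \emph{rule} is a Borel function $q:[0,1]\to[0,1]$ under which every type has a best response. Any upper semicontinuous $q$ qualifies. Ties may be broken in any way. We write $r_p$ for the report of type $p$ and $\tau(p)\coloneqq q(r_p)$ for its approval probability. Comparing $r_p$ with the truthful report, and then with an arbitrary report $a$, gives
\begin{equation}\label{eq:basic}
c(p,r_p)\le\tau(p)\le1,\qquad q(a)\le\tau(p)+c(p,a).
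\end{equation}

Types have a continuous density $f>0$ on $[0,1]$. Approving type $p$ yields the principal a net gain $A(p-t)$, with $A>0$. Its \emph{loss} against the first best is therefore
\begin{equation}\label{eq:loss}
L(q)\coloneqq A\int_0^1|p-t|\,e(p)f(p)\,dp,
\qquad
e(p)\coloneqq\begin{cases}\tau(p),&p<t,\\1-\tau(p),&p>t.\end{cases}
\end{equation}
A rule is \emph{first-best} if $L(q)=0$, that is, if $e=0$ almost everywhere.

\paragraph{Standing hypothesis.}
Throughout we assume the following.
\begin{itemize}
\item[(H)] $G$ is continuous and strictly convex on $[0,1]$ and $C^1$ on $(0,1)$, and the prize is \emph{feasible}: $c(t,1)\ge1$.
\end{itemize}
The critical slope theorem is stated in~\cite{LT} under a stronger hypothesis.
\begin{itemize}
\item[(S)] In addition, $G$ is $C^2$ with $G''>0$ on $(0,1)$, and $c(t,1)>1$.
\end{itemize}
We use the usual properties of a Bregman cost. For interior $r$, the map $c(\cdot,r)$ is continuous. The map $c(p,\cdot)$ is continuous into $[0,+\infty]$, vanishes at $p$, and increases strictly as the report moves away from $p$ on either side. The last property follows from the identity
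\[
c(p,r')-c(p,r)=c(r,r')+\frac{\beta}{\gamma}(r-p)\bigl(G'(r')-G'(r)\bigr)
\]
at interior reports, and by taking limits at the endpoints.

\subsection{The Reserve and the Slope Budget}

Put $C(r)\coloneqq c(t,r)$. By (H) there is a unique $r_0\in(t,1]$ with $C(r_0)=1$. Let $m\coloneqq r_0-t$ and
\begin{equation}\label{eq:critical}
\Lambda_c\coloneqq\sup_{a\in[t,r_0)}\frac{1-C(a)}{r_0-a}\;\ge\;\frac1m .
\end{equation}
Under (S), $C$ is $C^1$ on $[t,r_0]$, so $\Lambda_c$ is finite. For a budget $\Lambda\in(0,\infty)$, call a rule \emph{admissible} if it is $\Lambda$-Lipschitz, and let $\delta_\Lambda$ be the infimum of $L$ over admissible rules. Every result below is unchanged if admissible rules must also be non-decreasing, because the rules we construct are non-decreasing and the lower bounds do not assume monotonicity.

\paragraph{Running example.}
For the Brier score $G(p)=p^2$ with $\gamma/\beta<(1-t)^2$, we have $m=\sqrt{\gamma/\beta}$, $C(r)=(r-t)^2/m^2$ and $\Lambda_c=2/m$.

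\section{The Slope-Constrained Design Problem}\label{sec:design}

\subsection{Higher Types Send Higher Reports}

One lemma is needed. It orders the reports, and it bounds the extra approval of a higher type by what a lower type would pay to match it.

\begin{lemma}[Ordered reports]\label{lem:order}
Under any rule $q$, let $r$ and $z$ be best responses of types $x<y$, respectively. Then $r\le z$, and
\begin{equation}\label{eq:copy}
q(z)-q(r)\le c(x,a)\qquad\text{for every }a\in[\max\{x,z\},1].
\end{equation}
\end{lemma}

In particular $p\mapsto r_p$ is monotone, so the integral~\eqref{eq:loss} is defined however ties are broken. The proof is in Appendix~\ref{app:order}.

\subsection{The Critical Slope Is Exact}

\begin{theorem}[Critical slope theorem of Lov\'en and Tarkoma]\label{thm:main}
Assume (H).
\begin{enumerate}
\item[(i)] \emph{(Chords.)} Every continuous first-best rule $q$ satisfies
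\[
q(r_0)-q(a)\ge1-C(a)\qquad\text{for all }a\in[t,r_0).
\]
Hence $\Lip(q)\ge\Lambda_c>0$.
\item[(ii)] \emph{(Threshold.)} The following are equivalent: some admissible rule is first-best; $\delta_\Lambda=0$; $\Lambda\ge\Lambda_c$. When they hold, the truncated line
\[
q_\Lambda(r)\coloneqq\min\bigl\{1,\max\{0,\,1-\Lambda(r_0-r)\}\bigr\}
\]
is first-best, and every type $p\ne t$ has a unique best response to it.
\end{enumerate}
\end{theorem}

Since (S) implies (H), this contains all of \cite[Theorem~4.8]{LT}, including attainment at $\Lambda=\Lambda_c$. The proof is in Appendix~\ref{app:main}.

\emph{Intuition.} A type just below $t$ that is almost rejected keeps $q(a)$ from rising much above $C(a)$. A type just above $t$ that is almost approved exhibits a report near $r_0$ at which $q$ is nearly $1$. Both observations tolerate small errors, so approaching the first best takes as much slope as reaching it.

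\begin{corollary}[The shape of optimal rules]\label{cor:design}
Assume (H).
\begin{enumerate}
\item[(i)] The step rule $\mathbf 1\{r\ge r_0\}$ is first-best. So is the ramp, which equals $0$ on $[0,t]$, $C$ on $[t,r_0]$ and $1$ on $[r_0,1]$.
\item[(ii)] No affine rule is optimal among all rules. Under every optimal rule, almost every type in $(t,r_0)$ inflates its report to at least $r_0$.
\item[(iii)] Under (S), no continuous rule that is differentiable at $r_0$ is first-best.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\subsection{The Loss Below the Critical Slope}

Write $s(r)\coloneqq C'(r)=(\beta/\gamma)G''(r)(r-t)$. The hypotheses of the next result are those of \cite[Proposition~4.11]{LT}.

\begin{proposition}[The cubic law and its constant]\label{prop:cubic}
Assume (S), that $G$ is $C^3$ on $(0,1)$, and that $s$ is non-decreasing on $[t,1)$ with $s'(r_0)>0$. For $\Lambda=(1-\zeta)\Lambda_c$, as $\zeta\downarrow0$,
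\[
\delta_\Lambda=\bigl(B+o(1)\bigr)\zeta^3,
\qquad
B\coloneqq\frac{A f(t)\,\Lambda_c^2\,m^2}{6\,s'(r_0)} .
\]
\end{proposition}

The upper bound is from~\cite{LT}, and the matching lower bound is new. In the running example with uniform types, $B=Am^2/3$, whereas the earlier lower constant is $Am^2/12$. Both directions are proved in Appendix~\ref{app:cubic}.

\emph{Intuition.} Types within about $m\zeta$ above $t$ stop short of the reserve and lose approval of order $\zeta$. The principal might try to help them by lifting the rule above $C$. A lift of order $\zeta$ would pass so much approval down to the types below $t$ that the loss would no longer be cubic. A smaller lift leaves the leading term unchanged.

\section{Discussion}

\subsection{The Role of the Score}

The proof of Theorem~\ref{thm:main} uses the scoring rule only through the properties of $c$ listed in Section~\ref{sec:model} and the ordering of reports. It uses the principal's objective only through the fact that errors carry positive weight on every interval adjacent to $t$. Curvature and the value of the density first matter when the loss is measured.

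\subsection{Open Questions}

Proposition~\ref{prop:cubic} is asymptotic. It does not identify the best rule at a fixed budget below $\Lambda_c$, and it does not cover scores for which $s$ fails to be monotone. For multi-dimensional types, also raised in~\cite{LT}, reports are no longer totally ordered and the squeeze would need a substitute.

\section{Conclusion}

Under (H), the critical slope is decided at the break-even type. That type's two best responses show that the slope is enough, and its neighbors on either side show that no smaller slope comes arbitrarily close. Under the hypotheses of the cubic law, one further type below the break-even point fixes the leading cost of falling short.

\appendix

\section{Proofs}

The proofs appear in the order of the statements. Appendices~\ref{app:order} and~\ref{app:main} are the whole proof of the critical slope theorem.

\subsection{Lemma~\ref{lem:order}: ordered reports}\label{app:order}

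\begin{proof}
Suppose $z<r$, and read $G'$ at an endpoint as its one-sided limit. Then $G'(z)$ is finite, since otherwise $z=0<y$ and $c(y,z)=+\infty$, which is impossible for a best response. Likewise $G'(r)$ is finite, since $x<1$. Type $x$ weakly prefers $r$ to $z$, and type $y$ weakly prefers $z$ to $r$. Adding these two inequalities gives
\[
0\le c(x,z)-c(x,r)+c(y,r)-c(y,z)=\frac{\beta}{\gamma}(y-x)\bigl(G'(z)-G'(r)\bigr)<0,
\]
a contradiction. So $r\le z$.

Type $x$'s preference reads $q(z)-q(r)\le c(x,z)-c(x,r)$. If $z\ge x$, the right side is at most $c(x,z)\le c(x,a)$. If $z<x$, it is at most $0$, because $r\le z<x$. This proves~\eqref{eq:copy}.
\end{proof}

\subsection{Theorem~\ref{thm:main}: the critical slope}\label{app:main}

\begin{proof}
\emph{Assume} (H). \emph{Prove} attainment, and then both necessity claims at once.

\emph{Step 1 (attainment).} Let $\Lambda\ge\Lambda_c$. By~\eqref{eq:critical}, $1-\Lambda(r_0-a)\le C(a)$ on $[t,r_0]$. As $C(t)=0$, the admissible rule $q=q_\Lambda$ satisfies
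\begin{equation}\label{eq:shape}
q=0\text{ on }[0,t],\qquad q\le C\text{ on }[0,1],\qquad q=1\text{ on }[r_0,1].
\end{equation}
So type $t$ earns at most $0$ from any report, and earns $0$ from both $t$ and $r_0$. By Lemma~\ref{lem:order}, every best response of a type $p<t$ lies in $[0,t]$, and every best response of a type $p>t$ lies in $[r_0,1]$. Hence $q$ is first-best. Since $q$ is constant on each of these intervals, the best response is unique: it is the point of the interval nearest to $p$.

\emph{Step 2 (the squeeze).} Let $\mathcal Q$ be any family of rules with $\inf_{\mathcal Q}L=0$. For large $n$, the weight $A|p-t|f(p)$ in~\eqref{eq:loss} has positive integral over each of $(t-1/n,t)$ and $(t,t+1/n)$. A rule $q_n\in\mathcal Q$ with small enough loss therefore has a type $x_n$ in the first interval and a type $y_n$ in the second whose approval probabilities satisfy
\[
\tau_n(x_n)<1/n,\qquad \tau_n(y_n)>1-1/n .
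\]
Let $z_n$ be the report of $y_n$. We claim that $z_n\to r_0$.
\begin{itemize}
\item Let $a\in[t,r_0)$. If $z_n\le a$ for infinitely many $n$, then~\eqref{eq:copy} gives $1-2/n\le c(x_n,a)$ for those $n$. But $c(x_n,a)\to C(a)<1$.
\item Let $b\in(r_0,1)$, if $r_0<1$. If $z_n\ge b>y_n$ for infinitely many $n$, then~\eqref{eq:basic} gives $c(y_n,b)\le c(y_n,z_n)\le1$ for those $n$. But $c(y_n,b)\to C(b)>1$.
\end{itemize}
This proves the claim. For each $a\in[t,r_0)$, the second inequality of~\eqref{eq:basic} at type $x_n$ also gives
\begin{equation}\label{eq:climb}
q_n(z_n)-q_n(a)\;\ge\;1-2/n-c(x_n,a)\;\longrightarrow\;1-C(a).
\end{equation}

\emph{Step 3 (two choices of family).} For~(i), take $\mathcal Q=\{q\}$. By continuity, the left side of~\eqref{eq:climb} tends to $q(r_0)-q(a)$.

For~(ii), suppose $\delta_\Lambda=0$ and take $\mathcal Q$ to be the admissible rules. The left side of~\eqref{eq:climb} is at most $\Lambda|z_n-a|$, which tends to $\Lambda(r_0-a)$. As $a$ is arbitrary, $\Lambda\ge\Lambda_c$. By Step~1, $\Lambda\ge\Lambda_c$ yields an admissible first-best rule, and such a rule yields $\delta_\Lambda=0$.
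\end{proof}

\subsection{Corollary~\ref{cor:design}: the shape of optimal rules}\label{app:cor}

\begin{proof}
(i) Both rules are upper semicontinuous and satisfy~\eqref{eq:shape}, which is all that Step~1 above uses.

(ii) By~(i), the optimal rules are the first-best ones. For an affine first-best rule, Theorem~\ref{thm:main}(i) at $a=t$ forces $q(t)=0$ and $q(r_0)=1$. Then $q(0)<0$, which is impossible. Next, under a first-best rule, almost every $y\in(t,r_0)$ has $\tau(y)=1$, and there are types $x\uparrow t$ with $\tau(x)=0$. If $a\coloneqq\max\{t,r_y\}$ were below $r_0$, then~\eqref{eq:copy} would give $1\le c(x,a)\to C(a)<1$.

(iii) Such a rule has an interior maximum $q(r_0)=1$, so $q'(r_0)=0$. Dividing the chord bound by $r_0-a$ and letting $a\uparrow r_0$ gives $q'(r_0)\ge C'(r_0)>0$, a contradiction.
\end{proof}

\subsection{Proposition~\ref{prop:cubic}: the cubic law}\label{app:cubic}

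\begin{proof}
\emph{Sketch.} Steps~1 and~2 rederive the stopping point and the upper bound of~\cite{LT}, with their rule. Step~3 is the new ingredient: a rule with cubic loss exceeds $C$ by only $o(\zeta)$.

\emph{Assume} the stated hypotheses and that $\zeta$ is small. Since $C$ is convex on $[t,1)$, we have $\Lambda_c=s(r_0)$. Put $K\coloneqq\Lambda_c^2/s'(r_0)$, so that
\begin{equation}\label{eq:integral}
Af(t)\int_0^{m\zeta}u\,K(\zeta-u/m)\,du=B\zeta^3 .
\end{equation}

\emph{Step 1 (where a type stops).} For $y=t+u$ and $r\in(t,1)$,
\[
\partial_rc(y,r)=s(r)\Bigl(1-\frac{u}{r-t}\Bigr).
\]
This is $C^1$ in $(u,r)$. At $(0,r_0)$ its value is $\Lambda_c$ and its partial derivatives are $-\Lambda_c/m$ and $s'(r_0)$. By the implicit function theorem, $\partial_rc(y,r)=\Lambda$ has a solution $r=b_u$ with
\begin{equation}\label{eq:stop}
b_u=r_0-\frac{\Lambda_c}{s'(r_0)}(\zeta-u/m)+o(\zeta),
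\qquad
1-C(b_u)=K(\zeta-u/m)+o(\zeta),
\end{equation}
uniformly for $0\le u\le2m\zeta$.

Let $0<u\le2m\zeta$. Then $\partial_rc(y,\cdot)$ is non-positive on $(0,y]$ and strictly increasing on $[y,1)$. So $\Lambda r-c(y,r)$ increases strictly up to $b_u$ and decreases strictly after it. For an admissible $q$, the function $q(r)-\Lambda r$ is non-increasing, and therefore $r_y\le b_u$. If $u\le m\zeta$, then also $b_u\le r_0$, because $\partial_rc(y,r_0)=\Lambda_c(1-u/m)\ge\Lambda$.

\emph{Step 2 (upper bound).} By~\eqref{eq:stop}, $b_0\in(t,r_0)$. Let $\ell(r)\coloneqq C(b_0)+\Lambda(r-b_0)$ be the tangent to $C$ there. Let $q$ equal $0$ on $[0,t]$, $C$ on $[t,b_0]$ and $\min\{1,\ell\}$ on $[b_0,1]$. By convexity, $q$ is admissible, non-decreasing and at most $C$. Both $t$ and $b_0$ are best responses of type $t$. By Lemma~\ref{lem:order}, lower types are rejected and higher types report at least $b_0$.

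For $y=t+u$ with $0<u\le2m\zeta$, any report $r\in[b_0,b_u)$ with $\ell(r)<1$ is improved by raising it slightly, by Step~1. Hence $\tau(y)\ge\min\{1,\ell(b_u)\}$. Tangency gives $\ell(b_u)=C(b_u)+O(\zeta^2)$, so~\eqref{eq:stop} yields
\[
1-\tau(t+u)\le K\max\{\zeta-u/m,0\}+o(\zeta),
\qquad \tau(t+2m\zeta)=1 .
\]
All types above $t+2m\zeta$ are fully approved too, since reports are ordered and $q$ is non-decreasing. By~\eqref{eq:loss}, \eqref{eq:integral} and continuity of $f$, we get $L(q)\le(B+o(1))\zeta^3$.

\emph{Step 3 (a cubic loss leaves no room for a lift).} For the lower bound it suffices to consider admissible $q$ with $L(q)\le(B+1)\zeta^3$. All estimates below are uniform over these rules.

The weight in~\eqref{eq:loss} has integral at least $A(\min f)h^2/2$ over $(t-h,t)$. So some type in that interval has $\tau=O(\zeta^3/h^2)$. Taking two values of $h$, we obtain types
\[
x\in(t-\zeta^{7/6},t)\ \text{ with }\ \tau(x)=O(\zeta^{2/3}),
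\qquad
x'\in(t-\zeta^{5/6},t)\ \text{ with }\ \tau(x')=O(\zeta^{4/3}).
\]
Since $G''$ is bounded below near $t$ and the cost grows with distance, there are constants $k,d>0$ with $c(x,r)\ge k\min\{|r-x|,d\}^2$ for all $r$. Thus $c(x,r_x)\le\tau(x)$ gives $|r_x-x|=O(\zeta^{1/3})$. For $p$ between $x$ and $x'$ it follows that
\[
\partial_pc(p,r_x)=\frac{\beta}{\gamma}\bigl(G'(p)-G'(r_x)\bigr)=O(\zeta^{1/3}),
\]
and so $c(x',r_x)-c(x,r_x)=O(\zeta^{5/6+1/3})=O(\zeta^{7/6})$. Now use the optimality of $r_x$ for type $x$, and then~\eqref{eq:basic} for type $x'$. For every report $z$,
\[
q(z)-c(x,z)\le q(r_x)-c(x,r_x)\le\tau(x')+c(x',r_x)-c(x,r_x)=O(\zeta^{7/6}).
\]
On $[t,r_0]$ we have $c(x,z)=C(z)+O(\zeta^{7/6})$ uniformly, because $G'$ is bounded on compact subsets of $(0,1)$. Therefore
\begin{equation}\label{eq:nolift}
q\le C+O(\zeta^{7/6})\quad\text{on }[t,r_0].
\end{equation}

\emph{Step 4 (lower bound).} Let $y=t+u$ with $0<u\le m\zeta$, so that $r_y\le b_u\le r_0$ by Step~1. If $r_y\ge t$, then~\eqref{eq:nolift} gives $\tau(y)\le C(b_u)+o(\zeta)$. If $r_y<t$, then~\eqref{eq:copy} gives $\tau(y)\le\tau(x)+c(x,t)=o(1)$, and the same bound holds because $C(b_u)\to1$. By~\eqref{eq:stop},
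\[
1-\tau(t+u)\ge K(\zeta-u/m)-o(\zeta)
\]
uniformly in $u$ and $q$. Integrating as in~\eqref{eq:integral} gives $L(q)\ge(B-o(1))\zeta^3$.
\end{proof}

\end{document}
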